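\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Semi-positive Tensors and Copositivity:\\ A Proof without Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Given a real tensor $\A$ of order $m$ and a vector $\q$, the tensor complementarity problem asks for $\x\geq\0$ such that $\q+\A\x^{m-1}$ is nonnegative and orthogonal to $\x$. Song and Qi characterized (strictly) semi-positive tensors by unique solvability of this problem. For symmetric tensors they showed that (strict) semi-positivity is the same as (strict) copositivity, and that strict copositivity gives solvability for every $\q$. We give a short, self-contained proof of all these statements. Its main step is to minimize over a box, where semi-positivity rules out every point except the origin. No multiplier rule, eigenvalue criterion or fixed point theorem is used.
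\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Tensor complementarity, semi-positive tensor, copositive tensor, elementary proof.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 15A69, 15B48, 90C33.
\end{abstract}

\section{Introduction}

For a real $n\times n$ matrix $A$ and $\q\in\R^n$, the linear complementarity problem is the system
\begin{equation}\label{eq:lcp}
\x\geq\0,\qquad \q+A\x\geq\0,\qquad \x^\top(\q+A\x)=0.
\end{equation}
The matrices for which it has only the zero solution whenever $\q>\0$ are the semi-monotone ones, studied by Eaves \cite{E71} and Karamardian \cite{K72}. Among symmetric matrices they are exactly the copositive ones. Accounts of this theory are given by Cottle, Pang and Stone \cite{CPS} and by Tsatsomeros and Wendler \cite{TW}.

Replacing $A$ by a real tensor $\A$ of order $m$ gives the tensor complementarity problem TCP$(\q,\A)$:
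\begin{equation}\label{eq:tcp}
\x\geq\0,\qquad \q+\A\x^{m-1}\geq\0,\qquad \x^\top(\q+\A\x^{m-1})=0.
\end{equation}
Song and Qi \cite{SQ} extended both matrix facts, together with their strict versions, to tensors, where semi-monotonicity is called semi-positivity. They concluded that (\ref{eq:tcp}) is always solvable when $\A$ is symmetric and strictly copositive. Chauhan and Dubey \cite{CD} later obtained an analogous equivalence between almost semi-positive and almost copositive symmetric tensors.

The substantial implication in \cite{SQ} is that a symmetric (strictly) semi-positive tensor is (strictly) copositive. The proof there reduces the question to the unit simplex by homogeneity, takes a minimizer of $\A\x^m$, and passes to the principal sub-tensor on its support. It then applies the Lagrange multiplier rule and expresses the minimum value through the multiplier, whose sign is fixed by semi-positivity. A second proof follows from \cite[Corollary 3.6]{SQb} and the tensor form \cite[Theorems 4.1, 4.2]{SQc} of Kaplan's eigenvalue test \cite{Ka}. That tensor test is itself proved by the same steps, on the surface $\sum_i x_i^m=1$. Solvability is taken in \cite{SQ} from \cite{SQq}, where it rests on an existence theorem for variational inequalities, and so on Brouwer's theorem. Che, Qi and Wei \cite{CQW} derived it for even $m$ from a theorem of Karamardian.

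In this paper we minimize over a box $\{\x:\0\leq\x\leq\uu\}$. In a box, unlike the simplex, any positive coordinate may be lowered while the others stay fixed. The index supplied by strict semi-positivity is therefore already a feasible direction of descent, and so the origin is the only minimizer. This removes the normalization, the sub-tensor, the multiplier rule and the evaluation of the multiplier. A small linear term lets the same lines cover the non-strict case.

The box argument is the contribution of this paper, and we know of no earlier proof of the equivalence along these lines. The theorems are those of \cite{SQ}, and our other ingredients are known. The uniqueness proof is the classical one of \cite{CPS,SQ} in condensed form. Perturbing a non-strict condition into a strict one is a common device; for semi-positive tensors see Deb and Das \cite{DD}. Solving a complementarity problem by minimizing a potential is also standard \cite{CPS,FP}.

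Section 2 fixes the notation and recalls the definitions. Section 3 proves, in turn, the uniqueness criterion, the equivalence with copositivity, and solvability.

\section{Preliminaries}

Let $m\geq2$, $n\geq1$ and $I_n=\{1,\dots,n\}$. Inequalities between vectors are read componentwise, $\R^n_+=\{\x\in\R^n:\x\geq\0\}$, and $\|\cdot\|$ is the Euclidean norm. For $\x\in\R^n_+$ put $\supp\x=\{k\in I_n:x_k>0\}$.

We write $T_{m,n}$ for the space of real arrays $\A=(a_{i_1\cdots i_m})$ with indices in $I_n$. Its subspace $S_{m,n}$ consists of the {\bf symmetric} tensors, whose entries do not depend on the order of the indices. For $\A\in T_{m,n}$ and $\x\in\R^n$, set
\begin{equation}\label{eq:def}
(\A\x^{m-1})_k=\sum_{i_2,\dots,i_m=1}^n a_{ki_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad
\A\x^m=\sum_{k=1}^n x_k(\A\x^{m-1})_k .
\end{equation}
For nonempty $N\subset I_n$, the {\bf principal sub-tensor} $\A_N$ is formed by the entries with all indices in $N$.

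The non-strict and strict cases are treated together. To obtain the strict version of a statement or proof, use the alternatives in square brackets throughout.

\begin{Definition}
A tensor $\A\in T_{m,n}$ is called
\begin{itemize}
\item[(i)] {\bf [strictly] semi-positive} (Song and Qi \cite{SQq}) if every nonzero $\x\in\R^n_+$ has an index $k\in\supp\x$ with $(\A\x^{m-1})_k\geq0$ $[>0]$;
\item[(ii)] {\bf [strictly] copositive} (Qi \cite{Qi}) if $\A\x^m\geq0$ $[>0]$ for every nonzero $\x\in\R^n_+$.
\end{itemize}
\end{Definition}

For $\A\in S_{m,n}$ and $\q\in\R^n$ we shall use the following polynomial and its partial derivatives:
\begin{equation}\label{eq:grad}
f_\q(\x)=\q^\top\x+\frac1m\,\A\x^m,
\qquad
\partial_k f_\q(\x)=q_k+(\A\x^{m-1})_k .
\end{equation}
The second formula is the product rule, since by symmetry each of the $m$ index positions contributes $(\A\x^{m-1})_k$ to $\partial_k(\A\x^m)$.

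\section{Main results}

We begin with the uniqueness criterion, which holds without symmetry.

\begin{Theorem}[{\cite[Theorems 3.1, 3.2]{SQ}}]\label{th:unique}
For $\A\in T_{m,n}$, each of the following conditions implies the other two.
\begin{itemize}
\item[(i)] $\A$ is [strictly] semi-positive.
\item[(ii)] For all $\q>\0$ $[\q\geq\0]$, TCP$(\q,\A)$ has exactly one solution.
\item[(iii)] There are no nonempty $N\subset I_n$ and nonzero $\z\in\R^N_+$ with $\A_N\z^{m-1}<\0$ $[\leq\0]$.
\end{itemize}
\end{Theorem}

\begin{proof}
Condition (i) says that no nonzero $\x\in\R^n_+$ satisfies
\begin{equation}\label{eq:bad}
(\A\x^{m-1})_k<0\quad[\leq0]\qquad\text{for all }k\in\supp\x .
\end{equation}

(i) $\Leftrightarrow$ (ii). For $\q>\0$ $[\q\geq\0]$, the origin solves TCP$(\q,\A)$. Any other solution $\x$ has $(\A\x^{m-1})_k=-q_k$ on its support, and so satisfies (\ref{eq:bad}). Conversely, given a nonzero $\x\in\R^n_+$ with (\ref{eq:bad}), put $q_k=-(\A\x^{m-1})_k$ on $\supp\x$ and $q_k=1+|(\A\x^{m-1})_k|$ elsewhere. Then $\q>\0$ $[\q\geq\0]$, and $\x$ is a second solution.

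(i) $\Leftrightarrow$ (iii). If $\x$ vanishes outside $N$ and $\z$ is its restriction to $N$, then $(\A\x^{m-1})_k=(\A_N\z^{m-1})_k$ for $k\in N$. Hence a vector $\z$ as in (iii), extended by zeros, satisfies (\ref{eq:bad}). Likewise a nonzero $\x\in\R^n_+$ with (\ref{eq:bad}), restricted to $N=\supp\x$, is a vector as in (iii).
\end{proof}

We now come to the central result. Its proof does not depend on Theorem \ref{th:unique}.

\begin{Theorem}[{\cite[Theorems 3.3, 3.4]{SQ}}]\label{th:main}
For $\A\in S_{m,n}$, [strict] semi-positivity and [strict] copositivity are equivalent.
\end{Theorem}

\begin{proof}
Fix a nonzero $\uu\in\R^n_+$. If $\A$ is [strictly] copositive, the sum $\A\uu^m=\sum_{k\in\supp\uu}u_k(\A\uu^{m-1})_k$ is nonnegative [positive], and hence so is one of its terms. This is [strict] semi-positivity.

Conversely, let $\A$ be [strictly] semi-positive and take $\q>\0$ $[\q=\0]$. Let $\y$ be any minimizer of $f_\q$ on the compact box $\{\x:\0\leq\x\leq\uu\}$. If $\y\neq\0$, the hypothesis gives an index $k$ with
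\[
y_k>0\qquad\text{and}\qquad \partial_kf_\q(\y)=q_k+(\A\y^{m-1})_k>0 .
\]
Lowering $y_k$ slightly then decreases $f_\q$ without leaving the box, which is impossible. So $\0$ is the only minimizer, and
\[
\q^\top\uu+\frac1m\,\A\uu^m=f_\q(\uu)>f_\q(\0)=0 .
\]
In the strict case this reads $\A\uu^m>0$. In the non-strict case, letting $\q\to\0$ gives $\A\uu^m\geq0$.
\end{proof}

\begin{Remark}
The second half of the proof makes no use of homogeneity, which the simplex argument needs both to normalize and to evaluate the multiplier. Thus $\frac1m\A\x^m$ may be replaced, word for word, by any differentiable $g:\R^n\to\R$ with $g(\0)=0$. If every nonzero $\x\in\R^n_+$ has an index $k\in\supp\x$ with $\partial_kg(\x)\geq0$ $[>0]$, then $g\geq0$ $[>0]$ on $\R^n_+\setminus\{\0\}$.
\end{Remark}

Minimizing the same polynomial over the whole orthant gives solvability.

\begin{Corollary}[{\cite[Corollary 3.5]{SQ}}]
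If $\A\in S_{m,n}$ is strictly copositive, or equivalently strictly semi-positive, then TCP$(\q,\A)$ is solvable for every $\q\in\R^n$.
\end{Corollary}

\begin{proof}
The two hypotheses agree by Theorem \ref{th:main}. By compactness, $c=\min\{\A\x^m:\x\in\R^n_+,\ \|\x\|=1\}$ is positive, and
\[
f_\q(\x)\geq\frac cm\|\x\|^m-\|\q\|\,\|\x\|\qquad(\x\in\R^n_+).
\]
Since $m\geq2$, the right side tends to infinity with $\|\x\|$, so $f_\q$ has a minimizer $\y$ on $\R^n_+$. Every coordinate of $\y$ can be raised within $\R^n_+$, so $\partial_kf_\q(\y)\geq0$ for all $k$. A positive coordinate can also be lowered, so $\partial_kf_\q(\y)=0$ for $k\in\supp\y$. By (\ref{eq:grad}), $\y$ satisfies (\ref{eq:tcp}).
\end{proof}

\end{document}
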